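# Feasible variance decompositions for win–lose games

Claude

*Autonomous unpublished manuscript*

## Abstract

Cloud and Laber attribute part of the variance in a game's outcome to each player and part to chance. We ask which combinations of these variance components can occur. For finite, symmetric, two-player win–lose games whose players are drawn independently from one population, we determine the closure of the feasible set exactly. Its upper boundary has infinitely many arcs and is given by Razborov's minimum triangle density function. A game lies on this boundary only if its strategies fall into ordered tiers, with a coin deciding every game played within a tier. In the same setting, once chance explains more than $(3-\sqrt5)/2\approx38.2\%$ of the variance, it explains more than both players jointly, and this constant is best possible. For win–lose games with even odds but no symmetry, the constant is $\sqrt2-1$.

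## 1 Introduction

A game designer usually wants good play to be rewarded and also wants the dice to matter. A court asked to classify a game must decide which of the two predominates. Both have reason to know how much room a given amount of chance leaves for the players.

Luck and skill are often described as separate axes, on which a game can be high or low independently [2, 3], and they have been fitted as separate parameters to competition data [4]. Cloud and Laber [1] put them on a common scale. They define the variance component of a player, or of chance, as the variance of the expected outcome given that player's actions. They suggest that a chance component above 50% of the total variance is enough to call a game predominantly one of chance. Goodman, Perez-Liebana and Lucas [5] measure a closely related quantity in tabletop games by fixing the random seed.

We ask which values these components can take together. Scale the outcome of a symmetric win–lose game to $\pm1$, and write $V_1,V_2,V_{\mathrm c}$ for the components. Two constraints are classical. Orthogonality gives $V_1+V_2\le1-V_{\mathrm c}$. Scores in a tournament vary most when it is transitive [6], which gives $V_1+V_2\le2/3$.

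The closest recent work is that of He, Sandomirskiy and Tamuz [8], who study how informative independent signals about a binary state can be. For two signals they describe the optimal structures explicitly, using a theorem of Lorentz [9]. For three or more they relate optimality to sets of uniqueness in tomography and give necessary conditions for feasibility. Two players and chance form three independent signals about the winner.

Our main result solves this three-signal problem for variances when the game is symmetric and the players are drawn independently from one population. We find the largest $V_1+V_2$ at every positive value of $V_{\mathrm c}$, and all games attaining it. The proof applies Razborov's theorem on triangles in graphs [10] to each chance outcome. The resulting bound is not concave, so it cannot simply be averaged over chance outcomes, and most of the work goes into showing that it survives. We then give sharp bounds on the variance that the players explain jointly, with and without symmetry.

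## 2 Symmetric games

We use the notation of [1]. In a finite extensive-form game, $\mathbf A^i$ lists the action that player $i$ would take at each of their information states, and $\mathbf A^{\mathrm c}$ does the same for chance. We call a value of $\mathbf A^i$ a *strategy* and a value $\omega$ of $\mathbf A^{\mathrm c}$ a *chance outcome*. Values of probability zero are discarded. The lists are independent of one another, but the entries within a list may be dependent. This covers a shuffled deck, as well as a player whose policy is sampled from a population.

In a two-player zero-sum game, the reward to player 1 is $Y=f(\mathbf A^1,\mathbf A^2,\mathbf A^{\mathrm c})$ for some function $f$. We assume $|Y|\le1$, and call the game *win–lose* if $Y\in\{-1,1\}$. The variance components are
$$V_i=V[E(Y|\mathbf A^i)],\qquad i\in\{1,2,\mathrm c\}.$$

We call the game, together with the distribution of play, *symmetric* if $\mathbf A^1$ and $\mathbf A^2$ have the same distribution and there is a probability-preserving involution $\omega\mapsto\bar\omega$ such that
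$$f(b,a,\bar\omega)=-f(a,b,\omega).\tag{2.1}$$
Any two-player zero-sum game becomes symmetric if chance assigns the seats and the contestants, each with a plan for either seat, are sampled independently from one population.

Symmetry gives $E(Y)=0$ and $V_1=V_2$. In a symmetric win–lose game $V(Y)=1$, so each component is also a share of the total variance.

## 3 Feasible variance components

### 3.1 Tier games

Let $p=(p_1,\dots,p_n)$ be a probability vector. In the game Tiers($p$), the players independently select numbers $N_1,N_2$ with distribution $p$. The larger number wins, and a fair coin decides the game if the numbers are equal.

Given the coin, the expected outcome is $\pm\sum_jp_j^2$. Given $N_1=j$, it is the average of $2x-1$ over the $j$th interval when $[0,1]$ is cut into lengths $p_1,\dots,p_n$. Therefore
$$V_{\mathrm c}=\Big(\sum_jp_j^2\Big)^2,\qquad V_1=V_2=\frac13\Big(1-\sum_jp_j^3\Big).\tag{3.1}$$

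For an integer $k\ge1$ and $d\in[0,1/k]$, consider the vector with $k$ entries equal to $(1+d)/(k+1)$ and one entry equal to $(1-kd)/(k+1)$. Its sums of squares and cubes are
$$t=\frac{1+kd^2}{k+1},\qquad \Psi(t)=\frac{1+3kd^2-k(k-1)d^3}{(k+1)^2}.\tag{3.2}$$
As $d$ increases, $t$ runs from $1/(k+1)$ to $1/k$. Apart from zero entries, there is thus one such vector $p(t)$ for each $t\in(0,1]$. With $\Psi(0)=0$, equation (3.2) defines a continuous, strictly increasing function on $[0,1]$. It satisfies $\Psi(t)\ge t^2$, with equality exactly at $t=0$ and $t=1,\frac12,\frac13,\dots$.

### 3.2 The feasible region

Our main result is that no symmetric game improves on the tier games, whatever its information structure or its use of chance.

**Theorem 1.** *In every finite symmetric two-player game with $|Y|\le1$,*
$$V_1+V_2\le\frac23\Big[1-\Psi\big(\sqrt{V_{\mathrm c}}\big)\Big].\tag{3.3}$$
*Equality holds if and only if $V_{\mathrm c}>0$ and the strategies can be divided into ordered tiers such that:*

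1. *the tier probabilities are the nonzero entries of $p(\sqrt{V_{\mathrm c}})$, in some order;*
2. *between different tiers, the player in the higher tier always receives reward 1;*
3. *within tiers, $Y$ is a fair $\pm1$ variable determined by the chance outcome alone.*

*The pairs $(V_{\mathrm c},V_1+V_2)$ of symmetric win–lose games are dense in the subset of $[0,1]^2$ defined by (3.3).*

The proof is in Appendix A, with a calculation about $\Psi$ deferred to Appendix B.

Because $\Psi(t)\ge t^2$, the theorem implies
$$V_1+V_2\le\tfrac23(1-V_{\mathrm c}).\tag{3.4}$$
So in a symmetric win–lose game, at least a third of the variance not explained by chance belongs to interactions. The boundary touches the line (3.4) at $V_{\mathrm c}=1,\frac14,\frac19,\dots$ and dips strictly below it in between. For $V_{\mathrm c}\ge\frac14$, the bound (3.3) simplifies to $V_1+V_2\le1-\sqrt{V_{\mathrm c}}$.

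## 4 Analysis of tabletop games

The bounds need only $V_{\mathrm c}$, which can be estimated by replaying a game with a fixed seed. Let $P$ be the first seat's expected score given the seed, counting a draw as one half. For identical tree-search agents, Table I of [5] reports the per-game variance of mirrored pairs of games, which is $E[P(1-P)]$. If chance also assigns the seats, the game is symmetric and $V_{\mathrm c}=1-4E[P(1-P)]$.

Table 1 evaluates the bounds for five two-player games. These values are illustrative: they ignore sampling error and refer to the agents and implementations of [5], in which Poker is a short match with few chips.

| Game | $E[P(1-P)]$ | $V_{\mathrm c}$ | $\min\{\frac23,1-V_{\mathrm c}\}$ | Bound (3.3) | Bound (5.1) |
|---|---|---|---|---|---|
| Can't Stop | 0.237 | 0.052 | 0.67 | 0.63 | 0.90 |
| Stratego | 0.222 | 0.112 | 0.67 | 0.59 | 0.79 |
| Love Letter | 0.218 | 0.128 | 0.67 | 0.58 | 0.76 |
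| Sushi Go | 0.204 | 0.184 | 0.67 | 0.54 | 0.67 |
| Poker | 0.113 | 0.548 | 0.45 | 0.26 | 0.26 |

Table 1: The classical and sharp upper bounds on $V_1+V_2$. The last column bounds the joint component of Section 5.

## 5 A threshold for the predominance of chance

The three-way decomposition of [1] measures skill by the variance explained by both players' ratings together. Whatever the rating system, this is at most the *joint component*
$$V_{12}=V[E(Y|\mathbf A^1,\mathbf A^2)].$$
By orthogonality, $V_1+V_2\le V_{12}$ as well.

**Theorem 2.** *In every finite symmetric two-player game with $|Y|\le1$,*
$$V_{12}\le\max\big\{(1-V_{\mathrm c})^2,\ 1-\sqrt{V_{\mathrm c}}\big\}.\tag{5.1}$$

The proof is in Appendix C. Both branches are sharp among win–lose games. Every tier game has $V_{12}=1-\sqrt{V_{\mathrm c}}$. For the other branch, let a coin decide the game with probability $\alpha$, and otherwise play Tiers with $n$ equally likely numbers. This is SkillRPS$(n,0,\alpha)$ from [1], with draws settled by the coin. It has $V_{\mathrm c}=\alpha+(1-\alpha)/n^2$ and $V_{12}=(1-\alpha)^2(1-1/n)$, so it approaches the first branch as $n\to\infty$.

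Both branches are decreasing, and both equal $V_{\mathrm c}$ at $V_{\mathrm c}=(3-\sqrt5)/2$. Under the assumptions of Theorem 2, therefore,
$$V_{\mathrm c}>\frac{3-\sqrt5}{2}\quad\Longrightarrow\quad V_{\mathrm c}>V_{12}\ge V_1+V_2.\tag{5.2}$$
The constant cannot be lowered. The two-tier game with $p_1^2+p_2^2=(\sqrt5-1)/2$ has $V_{\mathrm c}=V_{12}=V_1+V_2=(3-\sqrt5)/2$.

The same method applies without symmetry.

**Theorem 3.** *Consider a finite game with any number of players, whose strategies are independent of chance. Suppose $Y$ takes two values, the more likely with probability $\mu\in[\frac12,1)$. Let $S_{\mathcal N}$ be the share of $V(Y)$ explained by all the players' strategies jointly, and let $S_{\mathrm c}$ be the share explained by chance. Then*
$$S_{\mathcal N}+S_{\mathrm c}+\frac{1-\mu}{\mu}\,S_{\mathcal N}S_{\mathrm c}\le1.\tag{5.3}$$

Equality holds when the more likely result is the intersection of an event determined by the players and an event determined by chance. Solving for equal shares shows that $S_{\mathrm c}>\sqrt\mu/(1+\sqrt\mu)$ forces $S_{\mathrm c}>S_{\mathcal N}$. Giving both events probability $\sqrt\mu$ shows that this threshold is sharp. For even odds it is $\sqrt2-1\approx41.4\%$.

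## 6 Discussion

If rewards can be arbitrary real numbers, the outcome can be a sum of separate contributions from the players and from chance. A chance share above 50% is then needed to guarantee that chance explains more than the players. A win–lose outcome cannot be such a sum unless only one source matters. The interaction that this forces lowers the threshold to 41.4% for even odds, and to 38.2% for symmetric two-player games. These thresholds do not transfer to shares of per-hand poker profit, which is far from two-valued.

For a designer, the results distinguish two ways of adding chance. At $V_{\mathrm c}=\frac14$, letting a coin occasionally override a finely graded contest leaves $V_1+V_2\approx\frac38$. Using two equal tiers and breaking ties with the coin leaves $V_1+V_2=\frac12$, which is optimal. For the joint component the comparison is reversed, with about $\frac9{16}$ against $\frac12$. By Theorem 2, tie-breaking is optimal for both measures once $V_{\mathrm c}$ reaches 38.2%.

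Theorems 1 and 2 assume that opponents are sampled independently, so they do not cover skill-based matchmaking. We have also not determined the feasible triples $(V_1,V_2,V_{\mathrm c})$ for asymmetric games, or the individual components of three or more players.

## A Feasible region derivation

We use one external result, stated here for graph limits; see also [11, equations (4) and (9)].

**Razborov's theorem [10].** *If $W:[0,1]^2\to[0,1]$ is symmetric and measurable with $\iint W=1-t$, then*
$$\iiint W(x,y)W(y,z)W(x,z)\,dx\,dy\,dz\ge1-3t+2\Psi(t).\tag{A.1}$$

The right side is the triangle density of the complete multipartite graph with part sizes $p(t)$.

Put $\Phi(x)=\Psi(\sqrt x)$ and $X=\Phi^{-1}$. Both are increasing bijections of $[0,1]$. Appendix B proves the following.

**Lemma 1.** *Every chord of $X$ has slope in $(\frac23,\frac43)$. Moreover, let $0\le q<q'\le1$, let $\lambda$ be the slope of the chord over $[q,q']$, and let $\Delta\ge q'-q$. If $x\in[0,1]$ satisfies*
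$$x\le q+\tfrac23\Delta\quad\text{and}\quad\Phi(x)\le q+\tfrac34\Delta,$$
*then $x<X(q)+\lambda\Delta$.*

### A.1 One chance outcome

Let $A,B$ be independent copies of $\mathbf A^1$. For functions of a strategy, write $\langle u,v\rangle=E[u(A)v(A)]$ and $\|u\|^2=\langle u,u\rangle$. Define
$$Q(u)=1-3\|u\|^2,\qquad\gamma(u)=\tfrac12E|u(A)-u(B)|,\qquad\delta(u)=\gamma(u)-\|u\|^2.$$

Let $T$ be antisymmetric with $|T|\le1$, and call $u(a)=E[T(a,B)]$ its *score*. For every function $v$,
$$\langle u,v\rangle=\tfrac12E\{T(A,B)[v(A)-v(B)]\}\le\gamma(v).\tag{A.2}$$
This is a form of Landau's condition on scores [7]. Taking $v=u$ shows that $\delta(u)\ge0$. It also shows that $\delta(u)=0$ only if $T(a,b)=\operatorname{sign}[u(a)-u(b)]$ whenever $u(a)\ne u(b)$.

**Lemma 2.** *If $t\in[0,1]$ and $E|T(A,B)|\le1-t$, then the score $u$ of $T$ satisfies*
$$t^2\le Q(u)-2\delta(u),\qquad\Psi(t)\le Q(u)-\tfrac32\delta(u).\tag{A.3}$$

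*Proof.* Represent strategies by subintervals of $[0,1]$, ordered so that $u$ is a nondecreasing step function. Then $A$ and $B$ are uniform on $[0,1]$. Let $\iota(x)=2x-1$, which is the score of $\operatorname{sign}(x-y)$. The identity in (A.2) gives $\gamma(u)=\langle u,\iota\rangle$. With $F_\beta(v)=\|v\|^2+\beta\langle v,\iota\rangle$, the two claims become
$$F_2(u)\le1-t^2,\qquad F_1(u)\le\tfrac23[1-\Psi(t)].$$

Fix $\beta\in\{1,2\}$ and set $\xi=2u+\beta\iota$. This function is strictly increasing and piecewise linear, so $\Xi=\xi(A)-\xi(B)$ has no atoms. Choose $z\ge0$ with $P(|\Xi|\le z)=t$, and call $x,y$ *close* if $|\xi(x)-\xi(y)|\le z$. Let $T^*(x,y)$ equal 0 on close pairs and $\operatorname{sign}(x-y)$ otherwise. Let $u^*$ be its score. Then
$$E[T(A,B)\Xi]\le E(|\Xi|-z)_++zE|T(A,B)|\le E(|\Xi|-z)_++z(1-t)=E[T^*(A,B)\Xi].$$
By (A.2), $\langle u^*-u,\xi\rangle\ge0$. Hence
$$F_\beta(u^*)-F_\beta(u)=\|u^*-u\|^2+\langle u^*-u,\xi\rangle\ge0,$$
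and it suffices to bound $F_\beta(u^*)$.

Sort three independent uniform points, and let $I_{jk}$ indicate that the $j$th and $k$th are close. Monotonicity of $\xi$ gives $I_{13}\le I_{12}I_{23}$. An inner product of two scores is an expectation over one point and two independent opponents. Letting each sorted point take the first role in turn, we obtain
$$3\|u^*\|^2=E[(1-I_{12})(1-I_{13})-(1-I_{12})(1-I_{23})+(1-I_{23})(1-I_{13})]=1-E(I_{12}I_{23}),$$
$$3\langle u^*,\iota\rangle=\tfrac12E[(2-I_{12}-I_{13})-(2-I_{12}-I_{23})+(2-I_{23}-I_{13})]=1-E(I_{13}).$$

Let $n(x)$ be the measure of the points close to $x$, so that $\int n=t$. Counting pairs of close pairs, as in Goodman's argument [12], gives
$$1-F_2(u^*)=\tfrac13E(I_{12}I_{23}+2I_{13})=\tfrac13E(I_{12}I_{23}+I_{12}I_{13}+I_{13}I_{23})=\int_0^1n(x)^2\,dx\ge t^2.$$

For the second claim, the graph of pairs that are not close has edge density $1-t$. Since $E(I_{12}+I_{23}+I_{13})=3t$, its triangle density is
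$$E[(1-I_{12})(1-I_{23})]=1-3t+E(I_{13}+I_{12}I_{23})=1-3t+2-3F_1(u^*).$$
By (A.1), $2-3F_1(u^*)\ge2\Psi(t)$. ∎

Now consider a symmetric game. Write $h(a)=E(Y|\mathbf A^1=a)$ and $g(\omega)=E(Y|\mathbf A^{\mathrm c}=\omega)$. Then $V_1=V_2=\|h\|^2$ and $V_{\mathrm c}=E[g(\mathbf A^{\mathrm c})^2]$, so (3.3) says that $Q(h)\ge\Phi(V_{\mathrm c})$.

Define
$$T_\omega(a,b)=\tfrac12[f(a,b,\omega)-f(b,a,\omega)],\qquad G_\omega(a,b)=\tfrac12[f(a,b,\omega)+f(b,a,\omega)].$$
We have $|T_\omega|+|G_\omega|\le1$ and $E[G_\omega(A,B)]=g(\omega)$. Lemma 2 therefore applies to the score $h_\omega$ of $T_\omega$ with $t=|g(\omega)|$. By (2.1), $E(Y|\mathbf A^2=a)=-h(a)$, so $h$ is the average of $h_\omega$ over chance outcomes.

### A.2 Two chance outcomes

The score of a mixture loses variance when the scores being mixed differ. When they differ little, (A.2) forces $\delta$ to be large and (A.3) improves. The next lemma shows that these two effects together are enough.

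**Lemma 3.** *Let two chance outcomes have scores $h_0,h_1$, and let their values of $g^2$ be $x_0\ne x_1$. For $0<\alpha<1$,*
$$(1-\alpha)x_0+\alpha x_1<X\big(Q((1-\alpha)h_0+\alpha h_1)\big).$$

*Proof.* Write $q_j=Q(h_j)$ and $q'=Q((1-\alpha)h_0+\alpha h_1)$. By Lemma 2, $q_j\in[0,1]$ and $x_j\le X(q_j)$. Exchanging the labels and replacing $\alpha$ by $1-\alpha$ if necessary, assume $q_0\le q_1$. Set
$$D=q_1-q_0,\qquad H=3\|h_0-h_1\|^2,\qquad\Delta=D+(1-\alpha)H,\qquad\delta=\delta(h_1).$$
Expanding the square gives $q'=q_0+\alpha\Delta$. By (A.2),
$$D-H=6\langle h_0,h_1\rangle-6\|h_1\|^2\le6\delta.\tag{A.4}$$

If $\Delta=0$, then $q_0=q_1=q'$, and the claim follows from $x_0\ne x_1$. Otherwise let $\lambda$ be the slope of the chord of $X$ over $[q_0,q']$, so that $X(q')=X(q_0)+\alpha\lambda\Delta$. Since $x_0\le X(q_0)$, it is enough to prove
$$x_1<X(q_0)+\lambda\Delta.\tag{A.5}$$

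Suppose $\alpha\le\frac12$. From (A.3) and (A.4),
$$x_1\le q_1-2\delta\le q_0+\tfrac23D+\tfrac13H\le q_0+\tfrac23\Delta,$$
$$\Phi(x_1)\le q_1-\tfrac32\delta\le q_0+\tfrac34D+\tfrac14H\le q_0+\tfrac34\Delta.$$
Lemma 1 gives (A.5).

Suppose $\alpha>\frac12$. Since $\delta\ge0$, (A.4) gives $\frac32\delta\ge3(1-\alpha)\delta\ge\frac12(1-\alpha)(D-H)$. Also $q_1=q'+(1-\alpha)(D-\alpha H)$. Therefore
$$\Phi(x_1)\le q_1-\tfrac32\delta\le q'+(1-\alpha)\big[\tfrac12D+(\tfrac12-\alpha)H\big]\le q'+\tfrac12(1-\alpha)\Delta.$$
The bounds on the slopes of $X$ now give
$$x_1\le X(q')+\tfrac23(1-\alpha)\Delta<X(q')+\lambda(1-\alpha)\Delta=X(q_0)+\lambda\Delta.\qquad∎$$

### A.3 Proof of Theorem 1

*The inequality.* Consider the polytope of probability vectors $w$ on chance outcomes satisfying $\sum_\omega w_\omega g(\omega)^2=V_{\mathrm c}$. It has two equality constraints. Each vertex is therefore supported on one outcome, or on two outcomes with different values of $g^2$. At every vertex,
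$$Q\Big(\sum_\omega w_\omega h_\omega\Big)\ge\Phi(V_{\mathrm c}).$$
This follows from Lemma 2 in the first case, and holds strictly by Lemma 3 in the second. The distribution of $\mathbf A^{\mathrm c}$ is a convex combination of vertices and $Q$ is concave. Hence $Q(h)\ge\Phi(V_{\mathrm c})$.

*Equality.* A game with properties 1–3 has the components (3.1), so it attains equality.

Conversely, suppose equality holds, and put $t=\sqrt{V_{\mathrm c}}$. Every vertex used in the convex combination must be supported on one outcome, so $|g(\omega)|=t$ for every $\omega$. Strict concavity of $Q$ gives $h_\omega=h$ for every $\omega$. Then (A.3) forces $\delta(h)=0$. By the remark after (A.2), whenever $h(a)>h(b)$ we have $T_\omega(a,b)=1$, and hence $f(a,b,\omega)=1=-f(b,a,\omega)$. This is property 2, with the level sets of $h$ as tiers.

Let the tiers have probabilities $p_j$, and put $\tau=\sum_jp_j^2$. The antisymmetric function $T_\omega$ averages to zero over pairs within a tier. So the value of $h$ on a tier is the probability below that tier minus the probability above it, and $Q(h)=\sum_jp_j^3$ as in (3.1). Pairs from different tiers contribute zero in total to $g(\omega)$, so $t\le\tau$. Applying the inequality already proved to Tiers($p$) gives
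$$\Psi(t)=\sum_jp_j^3\ge\Psi(\tau).$$
Thus $t=\tau>0$. This requires $f(a,b,\omega)=\operatorname{sign}g(\omega)$ for every pair within a tier. Since $g(\bar\omega)=-g(\omega)$, property 3 follows.

Suppose three tiers have probabilities $x>y\ge z>0$. For small $\varepsilon>0$, the polynomial $(s-x)(s-y)(s-z)+\varepsilon$ is negative at $0$ and $(x+y)/2$, and positive at $y$ and $x$. It therefore has three positive roots. They have the same sum and sum of squares as $x,y,z$, but their sum of cubes is smaller by $3\varepsilon$. Substituting them for $x,y,z$ gives a tier game violating (3.3). So the two largest of any three tier probabilities are equal. All tiers except possibly a smallest one then have equal probability, which is property 1.

*Density.* Modify Tiers($p(t)$) by having each player also select a uniform residue modulo $M$. Reverse the result between different tiers when the sum of the residues lies in a fixed set of size $j$. This is a symmetric win–lose game with $V_{\mathrm c}=t^2$, and its function $h$ is multiplied by $1-2j/M$. The numbers $(1-2j/M)^2$ are dense in $[0,1]$, and $t\in(0,1]$ is arbitrary. ∎

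## B Proof of Lemma 1

On the $k$th arc, with $0<d<1/k$, equation (3.2) gives
$$\Psi(t)-t^2=\frac{kd^2(1+d)(1-kd)}{(k+1)^2},\qquad\Psi'(t)=\frac{3[2-(k-1)d]}{2(k+1)},\tag{B.1}$$
$$X'(\Psi(t))=\frac{2t}{\Psi'(t)}=\frac{4(1+kd^2)}{3[2-(k-1)d]}.\tag{B.2}$$
The last expression increases strictly from $\frac23$ to $\frac43$ along each arc. Since $X$ is continuous, this proves the claim about chords. It also shows that $X$ is strictly convex on each arc. The ends of the arcs, together with 0, are fixed points of $X$.

Suppose first that $[q,q']$ contains a fixed point $m$. Then
$$X(q')\ge m+\tfrac23(q'-m)\ge q+\tfrac23(q'-q).$$
The first inequality is strict unless $m=q'$, and the second is strict unless $m=q$. Hence $(\lambda-\frac23)\Delta\ge(\lambda-\frac23)(q'-q)>q-X(q)$. It follows that $x\le q+\frac23\Delta<X(q)+\lambda\Delta$.

Otherwise $q$ and $q'$ lie inside one arc, and $\lambda>\lambda_0:=X'(q)$. It suffices to show that $x\le X(q)+\lambda_0\Delta$. If $(\lambda_0-\frac23)\Delta\ge q-X(q)$, this follows from $x\le q+\frac23\Delta$. So assume
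$$(\lambda_0-\tfrac23)\Delta<q-X(q).\tag{B.3}$$

Write $q=\Psi(t)$ with parameters $k,d$. Define $t_1>t$ and $d_1>d$ by
$$t_1^2=t^2+\lambda_0\Delta,\qquad t_1=\frac{1+kd_1^2}{k+1}.$$
From (B.2),
$$\frac{\lambda_0}{\lambda_0-2/3}=\frac{2(k+1)t}{d(k-1+2kd)}.$$
Combining this with $t_1-t\le\lambda_0\Delta/(2t)$, (B.1) and (B.3) yields
$$d_1^2-d^2\le\frac{d(1+d)(1-kd)}{k-1+2kd}.\tag{B.4}$$
We claim that $d_1\le1/k$, so that $t_1$ is on the same arc, and that
$$R:=\frac{t+t_1}{2t}\cdot\frac{\Psi'(t)}{\Psi'(t_1)}=\left[1+\frac{k(d_1^2-d^2)}{2(1+kd^2)}\right]\frac{2-(k-1)d}{2-(k-1)d_1}\le\frac43,\tag{B.5}$$
where derivatives are taken within the arc.

If $k=1$, then (B.4) reads $d_1^2-d^2\le(1-d^2)/2$. So $d_1\le1$ and $R\le\frac54$.

If $k\ge2$, then $(k-1)(1+d)\le k-1+2kd$, and (B.4) gives $d_1^2-d^2\le d(1-kd)/(k-1)$. Consequently
$$d_1^2\le\frac{d(1-d)}{k-1}\le\frac1{k^2},\qquad k(d_1^2-d^2)\le\frac14.$$
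The bracket in (B.5) is thus at most $\frac98$. Put $y=\sqrt{(k-1)d}<1$. Then $(k-1)d_1\le y$, so the other factor is at most $(2-y^2)/(2-y)$. This is less than $\frac{32}{27}$, because $27y^2-32y+10$ has negative discriminant. Since $\frac98\cdot\frac{32}{27}=\frac43$, the claim holds.

Finally, $\Psi'$ is nonincreasing on the arc, so
$$\Psi(t_1)-q\ge(t_1-t)\Psi'(t_1)=\frac{\lambda_0\Delta\,\Psi'(t_1)}{t+t_1}=\frac{\Delta}{R}\ge\frac34\Delta.$$
Therefore $\Phi(x)\le\Psi(t_1)$, and $x\le t_1^2=X(q)+\lambda_0\Delta$. ∎

## C Joint component details

Both proofs begin with the reduction to staircase shapes used in [9] and [8]. Similar extremal shapes appear for graphs in [13] and [14]. For a symmetric array, the inequality behind Theorem 3 reduces to the asymptotic form of the Ahlswede–Katona bound on squared degrees [13].

Let $m(u,\omega)\in[0,1]$ be a finite array whose row and column indices are independent random variables. Denote its row means by $r$ and its column means by $c$. Replace it with the *staircase* $m^*(u,y)=\mathbf 1\{y\le r(u)\}$, where $y$ is uniform on $[0,1]$. The row means and the overall mean are unchanged. For independent rows $U,U'$,
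$$E(c^2)=E[m(U,\omega)m(U',\omega)]\le E\min\{r(U),r(U')\}=E[(c^*)^2].$$
So neither $E(c^2)$ nor $E[(1-c)^2]$ decreases.

Every such staircase can be built from the constant array 0 or 1 by finitely many operations of two kinds:

* **(R)** Adjoin rows of ones with total probability $\alpha$, scaling the other row probabilities by $\beta=1-\alpha$.
* **(C)** Adjoin columns of zeros in the same way.

To see this, work backward from a nonconstant staircase. If $\max r=1$, delete the rows attaining the maximum. Otherwise delete the columns $y>\max r$. At least every second step reduces the number of distinct rows. Note that (C) is (R) applied to the transpose of $1-m$.

### C.1 Proof of Theorem 2

Take the rows to be pairs $u=(a,b)$ of strategies, and let $m(u,\omega)=\frac12|f(u,\omega)+f(u,\bar\omega)|$. The involution preserves probabilities, so $|E(Y|u)|\le r(u)$. Since $g(\bar\omega)=-g(\omega)$,
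$$|g(\omega)|=\tfrac12\big|E[f(U,\omega)-f(U,\bar\omega)]\big|\le1-c(\omega).$$
Thus $V_{12}\le J:=E(r^2)$ and $V_{\mathrm c}\le K:=E[(1-c)^2]$. It suffices to prove, for staircases, that
$$J+\sqrt K\le1\quad\text{or}\quad K+\sqrt J\le1.\tag{C.1}$$

This holds for the constant arrays 0 and 1. It is symmetric in $J$ and $K$, so we need only check that (R) preserves it. That operation multiplies $1-J$ by $\beta$ and $K$ by $\beta^2$. It fixes the point $(J,K)=(1,0)$. For $J<1$, condition (C.1) is equivalent to
$$\frac{K}{(1-J)^2}\le\max\left\{1,\frac1{\theta(\sqrt J)}\right\},\qquad\theta(v)=(1-v)(1+v)^2.$$
The function $\theta$ is at least 1 on $[0,\frac13]$ and decreasing on $[\frac13,1]$, so the right side is nondecreasing in $J$. Operation (R) increases $J$ and leaves the left side unchanged. ∎

### C.2 Proof of Theorem 3

For an array $m$, write $\mu=E(m)$, $J=E(r^2)$ and $L=E(c^2)$. Call $m$ *good* if $JL\le\mu^3$. For $0<\mu<1$, this is equivalent to
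$$V(r)+V(c)+\frac{V(r)V(c)}{\mu^2}\le\mu(1-\mu).\tag{C.2}$$
Passing to $1-m$ changes only the denominator, to $(1-\mu)^2$. So if either $m$ or $1-m$ is good, then whichever has mean at least $\frac12$ is good.

We show that for every staircase, $m$ or $1-m$ is good. The constant arrays 0 and 1 are both good, and again it suffices to check (R). For the complement $1-m$, this operation multiplies the mean by $\beta$, the second moment of the row means by $\beta$, and that of the column means by $\beta^2$. So if $1-m$ is good, it stays good.

Otherwise $m$ is good and $\mu>\frac12$. After the operation, the mean is $\alpha+\beta\mu$ and the product $JL$ becomes
$$(\alpha+\beta J)(\alpha^2+2\alpha\beta\mu+\beta^2L)=\alpha^3+\alpha^2\beta(2\mu+J)+\alpha\beta^2(L+2\mu J)+\beta^3JL.$$
Since $\mu^2\le J\le\mu$, we have $2\mu+J\le3\mu$. By convexity in $J$,
$$L+2\mu J\le\frac{\mu^3}{J}+2\mu J\le\max\{\mu+2\mu^3,\ 3\mu^2\}=3\mu^2,$$
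where the last step uses $\frac12\le\mu\le1$. The new product is therefore at most $(\alpha+\beta\mu)^3$, which completes the induction.

Now let $m$ indicate the more likely value of $Y$, with the players' strategy profile as row and the chance outcome as column. Its staircase has mean $\mu\ge\frac12$ and so is good. Passing to the staircase preserved $\mu$ and $J$ and did not decrease $L$, so $m$ is good too. Dividing (C.2) by $\mu(1-\mu)$ gives (5.3).

If $m$ is the indicator of a rectangle with side probabilities $a$ and $b$, then $\mu=ab$, $J=ab^2$ and $L=a^2b$. Equality therefore holds in (5.3), as claimed in Section 5. ∎
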